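\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}

\title{\LARGE\bf Exact Minimal Width for Universal Approximation\\ by Hamiltonian Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian Deep Neural Networks (HDNNs) with $2n$ states are known to approximate every continuous map from a compact subset of $\R^n$ to $\R^n$, provided that the skew-symmetric matrix $J$ may change from layer to layer. We remove this proviso and determine the smallest number of states. For maps from $\R^n$ to $\R^r$ it is $2\lceil w(n,r)/2\rceil$, where $w(n,r)\le n+r$ is the minimal width of unconstrained leaky-ReLU networks. This width is attained with the canonical $J$ in every layer, for any step size and any Lipschitz non-polynomial activation, and training $J$ cannot lower it. The main tool is a flexibility theorem: on a cube of codimension at least two, symplectic maps uniformly approximate every smooth embedding.
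\end{abstract}

\section{INTRODUCTION}
Deep Neural Networks (DNNs) are often built with structural constraints that make them easier to train. Each constraint raises the question of whether the Universal Approximation Property (UAP) survives and, if it does, how much larger the network has to be.

For shallow networks of unlimited width the UAP is classical \cite{cybenko,leshno}. For deep networks, attention has moved to the least width that allows uniform approximation of all continuous maps from $\R^n$ to $\R^r$. Width $n+r$ suffices for ReLU networks \cite{hanin}. Hwang \cite{hwang} showed that the minimal width of leaky-ReLU networks is a topological quantity $w(n,r)$, defined through embeddings of the cube, and Chu and Weinkove \cite{chu} recently computed it in further dimensions. Residual networks are considered in \cite{zhou}. These results concern layers that are not required to preserve a geometric structure.

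Hamiltonian Deep Neural Networks (HDNNs) \cite{haber,galimberti} are discretizations of $\dot x=J\nabla H(x,t)$. If the skew-symmetric matrix $J$ is shared by all layers, the Semi-Implicit Euler (SIE) scheme makes the network a symplectic map. This is how non-vanishing gradients are obtained in \cite{galimberti}. The approximation theory of symplectic networks has concentrated on targets that are themselves symplectic, either maps \cite{turaev,jin,tapley} or embeddings \cite{feng}. Other targets meet rigidity phenomena. A diffeomorphism that is a uniform limit of symplectic maps is symplectic \cite{mcduff}, and there are similar theorems for closed Lagrangian submanifolds \cite{laudenbach} and for the action of symplectic homeomorphisms in codimension two \cite{buhovsky}.

The work closest to ours is by Zakwan, d'Angelo and Ferrari-Trecate \cite{zakwan}. Their Theorem~1 says that, for an HDNN with state $(p,q)\in\R^{2n}$ started at $(\xi,0)$, the map $\xi\mapsto q_N$ has the UAP. The proof selects a different $J$ in each layer, so the resulting network is in general not symplectic. It also uses $2n$ states however small the output is. We are not aware of later work that settles either the case of a fixed $J$ or the minimal number of states.

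\subsection{Contributions}
First, we prove that the minimal width of HDNNs is exactly $2\lceil w(n,r)/2\rceil$, for all $n$ and $r$. The upper bound holds for the explicit architecture of \cite{galimberti} with the canonical $J$ and untrained input and output maps. The lower bound holds even when all of these are trained. Hence the only cost of symplecticity in width is that the number of states be even.

Second, we show that two spare states allow the \emph{whole} terminal state to approximate any smooth embedding of the input cube. Gromov's $h$-principle for isosymplectic embeddings \cite{gromov}, \cite[Ch.~12]{eliashberg} gives uniform approximation in codimension at least four, whereas in codimension two it gives closeness only near a lower-dimensional core. Dimitroglou Rizell \cite{rizell} approximates two-dimensional totally real concordances by Lagrangian ones after stabilizing their boundaries. We need, and prove, uniform approximation on the entire cube in codimension two, in every dimension.

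Third, we deduce the theorem of \cite{zakwan} for a fixed $J$, with a stronger conclusion, and we give the minimal width in closed form for one and two outputs and any number of inputs.

{\it Organization:} Section~\ref{sec:pre} sets up the networks and the problem. Section~\ref{sec:main} states the width theorem (Theorem~\ref{th:width}), the flexibility theorem (Theorem~\ref{th:flex}) and their consequences. Section~\ref{sec:ex} contains an example, Section~\ref{sec:con} concludes, and the Appendix contains the proofs.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $Q_n=[-1,1]^n$, and $\pi_{d,r}:\R^d\to\R^r$ for the projection on the first $r$ coordinates. A map on a box is \emph{smooth} if it is $\cC^\infty$ on a neighborhood. An \emph{embedding} is a smooth injective map with injective differential. On $\R^{2m}\ni x=(p,q)$ we use
\[
J_c=\begin{bmatrix}0&-I_m\\ I_m&0\end{bmatrix},\qquad \omega(u,v)=u^\top J_cv ,
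\]
so that $\omega=\sum_i dq_i\wedge dp_i$ and $\omega(J_c\nabla H,\cdot)=dH$. The pull-back of $\omega$ by a map $e$ is $e^*\omega$, and $E^\omega$ is the $\omega$-orthogonal of a subspace $E$.

\section{Preliminaries and problem formulation}\label{sec:pre}
\subsection{Hamiltonian Deep Neural Networks}
As in \cite{zakwan}, the activation $\sigma:\R\to\R$ is non-polynomial and Lipschitz, with constant $L_\sigma$, and acts entrywise. An HDNN of \emph{width} $2m$, depth $N$ and step size $h>0$ is the SIE recursion
\begin{equation}\label{eq:hdnn}
x_{j+1}=x_j+hJ_j\Big(W_j^\top\sigma\Big(W_j\begin{bmatrix}p_{j+1}\\ q_j\end{bmatrix}+b_j\Big)+\eta_j\Big)
\end{equation}
for $j=0,\dots,N-1$, where $J_j=-J_j^\top$ and $W_j$ are $2m\times2m$ matrices and $b_j,\eta_j\in\R^{2m}$. Its \emph{flow} is $\Phi_N:x_0\mapsto x_N$.

Since \eqref{eq:hdnn} is implicit, some condition is needed for the flow to exist. We call the HDNN \emph{well posed} if in each layer either $J_j$ is block anti-diagonal and $W_j$ is block diagonal, or $hL_\sigma\|J_j\|\|W_j\|^2<1$. The networks constructed in \cite{zakwan} are of the first kind.

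We call the HDNN \emph{canonical} if $J_j=J_c$, $\eta_j=0$ and $W_j$ is block diagonal for every $j$, that is,
\begin{equation}\label{eq:can}
\begin{aligned}
p_{j+1}&=p_j-hW_{q,j}^\top\,\sigma(W_{q,j}q_j+b_{q,j}),\\
q_{j+1}&=q_j+hW_{p,j}^\top\,\sigma(W_{p,j}p_{j+1}+b_{p,j}).
\end{aligned}
\end{equation}
This is the explicit H$_2$-DNN of \cite{galimberti} with identity coupling matrix. Its neurons have no free outer coefficients.

\subsection{Universal Approximation Property}
\begin{definition}[UAP]
A family of maps from $\R^n$ to $\R^r$ has the UAP on a compact set $\Omega\subset\R^n$ if its restrictions to $\Omega$ are dense in $\cC(\Omega;\R^r)$ for the supremum norm.
\end{definition}

\begin{definition}[Hwang \cite{hwang}]\label{def:w}
The number $w(n,r)$ is the least $d\ge\max\{n,r\}$ such that the maps $\pi_{d,r}\circ e$, with $e:Q_n\to\R^d$ an embedding, are dense in $\cC(Q_n;\R^r)$.\footnote{In \cite{hwang} the closure is taken before projecting. The two versions agree, because the last $d-r$ components of $e$ can be scaled towards zero.}
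\end{definition}

Padding with zeros shows that density holds for every $d\ge w(n,r)$, and graphs of smooth maps show that $w(n,r)\le n+r$. The following known facts are used only to interpret our formula and to evaluate it in special cases.

\begin{proposition}[\cite{hwang,chu}]\label{prop:known}
The minimal width for the UAP of feedforward leaky-ReLU networks is $w(n,r)$. If $r\ge2n+1$, then $w(n,r)=r$. If $n\in\{2,3,4,7,8\}$ and $r\le n$, then $w(n,r)=n+r$.
\end{proposition}

\subsection{Problem formulation}
{\it Problem 1: Given $n,r\ge1$, find all widths $2m$ for which the maps $\pi\circ\Phi_N\circ\iota$ have the UAP on compact sets, where $\iota:\R^n\to\R^{2m}$ and $\pi:\R^{2m}\to\R^r$ are affine and the depth is arbitrary. Decide whether the answer changes when only canonical HDNNs are allowed.}

The setting of \cite[Theorem~1]{zakwan} is $m=n=r$, $\iota(\xi)=(\xi,0)$ and $\pi(p,q)=q$, with trainable $J_j$ and $\eta_j$.

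\section{Main Results}\label{sec:main}
Our first theorem solves Problem~1.

\begin{theorem}\label{th:width}
Let $n,r,m\ge1$ and $h>0$.
\begin{enumerate}
\item[(i)] Suppose $2m\ge w(n,r)$. Fix any injective affine $\iota$ and any surjective affine $\pi$. Then the maps $\pi\circ\Phi_N\circ\iota$, with $\Phi_N$ the flow of a canonical HDNN \eqref{eq:can} of width $2m$, have the UAP on every compact $\Omega\subset\R^n$.
\item[(ii)] Suppose $2m<w(n,r)$. Then the maps $\pi\circ\Phi_N\circ\iota$ do not have the UAP on $Q_n$, even when $\iota,\pi$ range over all affine maps and $\Phi_N$ over the flows of all well-posed HDNNs \eqref{eq:hdnn} of width $2m$.
\end{enumerate}
\end{theorem}

Thus canonical and general HDNNs have the same minimal width,
\begin{equation}\label{eq:wH}
w_{\rm H}(n,r)=2\big\lceil w(n,r)/2\big\rceil ,
\end{equation}
which depends neither on $\sigma$ nor on $h$. Part (i) rests on the following statement about the full state.

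\begin{theorem}\label{th:flex}
Let $1\le n\le2m-2$ and $h>0$. Let $\iota:\R^n\to\R^{2m}$ be injective and affine, and let $e:Q_n\to\R^{2m}$ be any embedding. For every $\varepsilon>0$ there is a canonical HDNN such that
\[
\sup_{\xi\in Q_n}\|\Phi_N(\iota(\xi))-e(\xi)\|<\varepsilon .
\]
\end{theorem}

No compatibility between $e$ and $\omega$ is assumed, although $(\Phi_N\circ\iota)^*\omega=\iota^*\omega$ for every choice of the weights.

\begin{remark}[Mechanism of the proof]
We replace $e$ by a nearby embedding that pulls $\omega$ back to $\iota^*\omega$. Small, fast spirals, in the manner of Nash \cite{nash}, change the pull-back by a large amount while hardly moving the points. The difficulty is to avoid self-intersections with only two normal directions. We make the pull-back nondegenerate on the first $2,4,\dots,2m-2$ coordinates in turn. In the last step we fold the cube into a sawtooth and coil only its descending sides, inside disjoint slabs.
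\end{remark}

In the setting of \cite{zakwan} we obtain the following.

\begin{corollary}\label{cor:source}
Let $\Omega\subset\R^n$ be compact, $f\in\cC(\Omega;\R^n)$ and $h,\varepsilon>0$. There is a canonical HDNN of width $2n$ whose solution from $(p_0,q_0)=(\xi,0)$ satisfies, for all $\xi\in\Omega$,
\[
\|q_N-f(\xi)\|<\varepsilon\quad\text{and}\quad\|p_N-\xi\|<\varepsilon .
\]
\end{corollary}

\begin{remark}[Why a fixed $J$ needs a new argument]
The construction in \cite{zakwan} gives $q_N=h\sum_jX_j\tilde W_j^\top\sigma(\tilde W_j\xi+\tilde d_j)$, where $X_j$ is a block of $J_j$ that is chosen separately for each $j$. With a common $X$, this map has the form $X\nabla V$, and for $n\ge2$ such maps are not dense. Indeed, each of them becomes a gradient after multiplication by some matrix $Y$ with $\|Y\|=1$. By compactness the same holds for a uniform limit $f$ on $Q_n$. If $f$ is smooth, then $Y\,Df$ is symmetric, so the $n^2$ entries of $Df$ are linearly dependent functions.
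\end{remark}

\subsection{Explicit widths and further properties}
The next bound shows that a single spare state can suffice only for scalar outputs. It is needed for Theorem~\ref{th:width}, since Theorem~\ref{th:flex} does not cover $n=2m-1$.

\begin{proposition}\label{prop:lower}
For all $n,r\ge1$, one has $w(n,r)\ge n+\min\{r,2\}$.
\end{proposition}

Inserting Propositions~\ref{prop:known} and~\ref{prop:lower} and the bound $w(n,r)\le n+r$ into \eqref{eq:wH} gives explicit values.

\begin{corollary}\label{cor:values}
One has $w_{\rm H}(n,r)\le2\lceil(n+r)/2\rceil$. Equality holds if $r\le2$, and also if $n\in\{2,3,4,7,8\}$ and $r\le n$. If $r\ge2n+1$, then $w_{\rm H}(n,r)=2\lceil r/2\rceil$.
\end{corollary}

For instance, with $784$ inputs and $10$ outputs, width $794$ suffices, where \cite[Corollary~1]{zakwan} uses $1568$. With $784$ inputs and two outputs, the minimal width is $786$.

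\begin{remark}[Gradients and step size]
The non-vanishing gradients theorem of \cite{galimberti} applies to \eqref{eq:can} without modification. The backward sensitivity matrices are symplectic, so at least $m$ of their $2m$ singular values are no smaller than one. We claim no upper bound on them. Also, only the product $hJ_j$ enters \eqref{eq:hdnn}. If the horizon $Nh$ is prescribed instead of $h$, our results therefore hold with one positive multiple of $J_c$ shared by all layers.
\end{remark}

\section{Illustrative Example}\label{sec:ex}
The spirals can be written down for $n=m=2$, $\iota(\xi)=(\xi,0)$ and $f(\xi)=(0,\xi_1)$. The graph $e(\xi)=(\xi,f(\xi))$ has $e^*\omega=d\xi_1\wedge d\xi_2$, while $\iota^*\omega=0$. Hence no symplectic map sends $\iota$ to $e$. For $0<\delta\le1$, put $R=\sqrt{2\xi_2+4}$ and $\phi=\xi_1/\delta^2$, and define $e_\delta$ on $Q_2$ by
\[
\begin{aligned}
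p_1&=\xi_1+\delta R\cos\phi, & q_1&=-\delta R\sin\phi,\\
p_2&=\xi_2, & q_2&=\xi_1+\delta^3R^{-1}\cos\phi .
\end{aligned}
\]
Differentiation gives
\[
dq_2\wedge dp_2=(1-\delta R^{-1}\sin\phi)\,d\xi_1\wedge d\xi_2=-dq_1\wedge dp_1,
\]
so $e_\delta^*\omega=0$. The map $e_\delta$ is an embedding because $p_2=\xi_2$ and $\partial q_2/\partial\xi_1>0$, and it is within $3\delta$ of $e$. By Lemma~\ref{lem:real} below, canonical HDNNs approximate $e_\delta$, and hence $e$.

\section{Conclusion and Future Work}\label{sec:con}
HDNNs with the canonical symplectic structure are universal at the same width as unconstrained leaky-ReLU networks, rounded up to an even number, and no well-posed HDNN is universal below it. Three questions remain. Our argument gives no estimate of the depth. Theorem~\ref{th:flex} fails for $n=2m$, since volume is preserved, and we do not know whether it holds for $n=2m-1\ge3$; this does not affect Theorem~\ref{th:width}. Finally, evaluating $w(n,r)$ for all pairs is a problem in differential topology that we do not solve.

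\appendix
Vector bundles over a cube, including symplectic ones, are trivial. Thus the partial derivatives of an embedding $e$ of $Q_n$ can be completed to a basis by smooth fields $\nu_i$, and any nowhere tangent field can serve as $\nu_1$. The map $(\xi,c)\mapsto e(\xi)+\sum_ic_i\nu_i(\xi)$ is then a diffeomorphism on a neighborhood of $Q_n\times\{0\}$. We call $(\xi,c)$ \emph{tubular coordinates}.

\subsection{Preliminary lemmas on canonical HDNNs}
Let $\cS$ be the closure of the set of flows of \eqref{eq:can} under locally uniform convergence. It is closed under composition. The first lemma is the analogue for \eqref{eq:can} of the density theorems in \cite{turaev,jin,tapley}. We use mollification as in \cite{leshno} and a splitting into ridge Hamiltonians as in \cite{tapley}. Some care is needed because every neuron has the same outer coefficient $h$.

\begin{lemma}\label{lem:dense}
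The time-one map of every smooth, compactly supported Hamiltonian $H_\tau(x)$, $\tau\in[0,1]$, belongs to $\cS$.
\end{lemma}

\begin{proof}
\emph{Step 1: polynomial shears.} Fix a unit vector $a\in\R^m$. For $g\in\cC(\R;\R)$ let
\[
\begin{aligned}
\sL_g(p,q)&=(p,\;q+a\,g(a^\top p)),\\
\sR_g(p,q)&=(p-a\,g(a^\top q),\;q),
\end{aligned}
\]
and let $\cG=\{g:\sL_g,\sR_g\in\cS\}$. This set is closed under sums and locally uniform limits. Layers with at most one nonzero weight row, equal to $\mu a^\top$, show that $\cG$ contains $z\mapsto h\mu\sigma(\mu z+b)$ for all $\mu,b\in\R$.

Let $\sigma_*(z)=\int\sigma(z+b)\varrho(b)\,db$, where $\varrho$ is a smooth probability density supported in a bounded interval $I$. We take $I$ so close to $\{0\}$ that $\sigma_*$ is not affine. Being Lipschitz, $\sigma_*$ is then not a polynomial. All its derivatives of positive order are bounded. Given $M\ge1$, split $I$ into $M$ intervals of mass $1/M$ and choose a point $b_i$ in each. Then, for all $z$,
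\begin{equation}\label{eq:quad}
\Big|\sum_{i=1}^M\sigma(z+b_i)-M\sigma_*(z)\Big|\le L_\sigma|I| .
\end{equation}

We show by induction on $k\ge0$ that $\cG$ contains all real multiples of $z^k$. Fix $b\in\R$ and $c>0$. Let $\mu\to0$ with fixed sign $\epsilon=\pm1$, and set $M=\lfloor c/(h|\mu|^{k+1})\rfloor$. By \eqref{eq:quad}, $\cG$ contains a function equal to $hM\mu\,\sigma_*(\mu z+b)+O(\mu)$. By the induction hypothesis we may subtract the Taylor terms of degree less than $k$ in $z$. In the limit,
\[
c\,\epsilon^{k+1}\sigma_*^{(k)}(b)\,z^k/k!\in\cG .
\]
Since $\sigma_*^{(k)}\not\equiv0$, this gives all multiples of $z^k$ of at least one sign. The other sign is obtained as follows.
\begin{itemize}
\item If $k$ is even, change $\epsilon$.
\item If $k\ge3$, change $b$. The function $\sigma_*^{(k-2)}$ is bounded and nonconstant, hence neither convex nor concave, so $\sigma_*^{(k)}$ takes both signs.
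\item If $k=1$, let $c'$ have the available sign, and put $\sL=\sL_{c'z}$ and $\sR=\sR_{z/c'}$. On the plane spanned by $(a,0)$ and $(0,a)$, the linear map $\sR\sL$ has trace one and determinant one. It is the identity on the orthogonal complement. Thus $(\sR\sL)^6=\mathrm{id}$, so $\sL^{-1}=(\sR\sL)^5\sR$ and $\sR^{-1}=\sL(\sR\sL)^5$ lie in $\cS$. This holds for every such $c'$.
\end{itemize}

\emph{Step 2: general Hamiltonians.} By Step~1, $\cS$ contains the flows of $(a^\top p)^k$ and $(a^\top q)^k$ for all $a$, $k$ and all real times. By the spectral theorem it contains $S_B(p,q)=(p,q+Bp)$ for every symmetric $B$. Given $a$ and $a'\ne0$, choose a symmetric $B$ with $Ba'=a$. Then $(a^\top p+a'^\top q)^k=(a'^\top q)^k\circ S_B$, so its flow is conjugate by $S_B$ to that of $(a'^\top q)^k$ and lies in $\cS$.

Every polynomial $H$ is a finite sum of real multiples of powers of linear forms. The composition of the time-$\tau$ flows of the summands lies in $\cS$ and equals $x+\tau J_c\nabla H(x)+O(\tau^2)$ locally uniformly. This is a consistent one-step method, so its iterates converge to the flow of $H$, uniformly along any compact family of trajectories \cite{hairer}.

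Finally, given $H_\tau$ and a compact set of initial states, take a ball containing their trajectories in its interior. On this ball, approximate $\nabla H_\tau$ uniformly by the gradient of a Hamiltonian that is polynomial in $x$ and piecewise constant in $\tau$. Gr\"onwall's inequality concludes the proof.
\end{proof}

The next lemma is a version of the standard extension-after-restriction argument \cite{mcduff}.

\begin{lemma}\label{lem:real}
Let $\iota:\R^n\to\R^{2m}$ be injective and affine, and let $e:Q_n\to\R^{2m}$ be an embedding with $e^*\omega=\iota^*\omega$. Then $e=\Psi\circ\iota$ on $Q_n$ for some $\Psi\in\cS$.
\end{lemma}

\begin{proof}
The embeddings $\tau e(0)+(e(\tau\xi)-e(0))/\tau$ depend smoothly on $\tau\in[0,1]$ and join the linear map $De(0)$ to $e$. All of them pull $\omega$ back to $\iota^*\omega$, because this form has constant coefficients. By Witt's extension theorem, $De(0)=S\,D\iota$ for a symplectic matrix $S$. The symplectic group is connected. Hence there is a smooth path of embeddings $e_\tau$ from $\iota$ to $e$ with $e_\tau^*\omega$ independent of $\tau$.

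The one-form $\omega(\dot e_\tau,De_\tau\,\cdot)$ has differential $\frac{d}{d\tau}e_\tau^*\omega=0$. It therefore equals $dg_\tau$ on $Q_n$, with $g_\tau$ smooth in $(\tau,\xi)$. In tubular coordinates for $e_\tau$, chosen smoothly in $\tau$, set
\[
H_\tau(\xi,c)=g_\tau(\xi)+\sum_ic_i\,\omega(\dot e_\tau(\xi),\nu_{i,\tau}(\xi)),
\]
and multiply by a cutoff equal to one near $e_\tau(Q_n)$. At $e_\tau(\xi)$ we have $dH_\tau=\omega(\dot e_\tau,\cdot)$, that is, $J_c\nabla H_\tau=\dot e_\tau$. So the time-one map of $H_\tau$ sends $\iota(\xi)$ to $e(\xi)$, and Lemma~\ref{lem:dense} applies.
\end{proof}

\subsection{Preliminary lemmas on embeddings}
We begin with a parametric form of the compression theorem of Rourke and Sanderson \cite{rourke}; see also \cite{gromov}. We prove it by corrugations, since we must control the derivatives in the parameter $y$.

\begin{lemma}\label{lem:comp}
Write $\xi=(y,z)\in Q_n$ with $z\in\R^d$, $d\ge1$. Let $U:Q_n\to\R^{d+2}$ be smooth and nowhere zero. There are embeddings $(y,z)\mapsto(y,\gamma(y,z))$, with $\gamma-(z,0,0)$ and $\partial_y\gamma$ uniformly as small as desired, such that $U\notin\operatorname{im}\partial_z\gamma$ at every point.
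\end{lemma}

\begin{proof}
Normalize $\|U\|=1$. Since $Q_n$ is contractible, there are smooth unit fields $U_0=(0,\dots,0,1),U_1,\dots,U_L=U$ with $U_l^\top U_{l+1}>1/2$. The map $\gamma=(z,0,0)$ satisfies $U_0\notin\operatorname{im}\partial_z\gamma$.

Suppose that $(y,\gamma)$ is an embedding and that $V=U_l$ is nowhere in $\operatorname{im}\partial_z\gamma$. We shall change $\gamma$ and $\partial_y\gamma$ arbitrarily little, keeping an embedding, so that
\begin{equation}\label{eq:angle}
|V^\top\partial_z\gamma\,v|\le\tfrac12\|\partial_z\gamma\,v\|\qquad(v\in\R^d).
\end{equation}
This implies $U_{l+1}\notin\operatorname{im}\partial_z\gamma$, and the lemma follows by induction.

Write the given derivative as $\partial_z\gamma=V\alpha^\top+B$ with $V^\top B=0$. Then $B$ is injective. Keep $\alpha$ and $B$ fixed, and put $A=8\sup\|\alpha\|$. For $j=1,\dots,d$ in turn, let $\nu$ be a smooth unit field orthogonal to $V$ and to the current $\operatorname{im}\partial_z\gamma$, and add to $\gamma$ the term
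\[
K_j^{-1}\big(A\sin(K_jz_j)\,\nu+\tfrac12\alpha_j\sin(2K_jz_j)\,V\big).
\]
For large $K_j$ the new map is an embedding, being a small graph in the tubular coordinates given by $(0,\nu)$ and $(0,V)$. Put $c_j=\cos(K_jz_j)$. Up to $O(1/K_j)$, the derivative $\partial_{z_j}\gamma$ changes by $Ac_j\nu+\alpha_j(2c_j^2-1)V$, and the other first derivatives do not change. For a unit vector $v$, the squared norm of the component of $\partial_z\gamma\,v$ orthogonal to $V$ thus increases by $A^2c_j^2v_j^2+O(1/K_j)$. In particular $V$ stays outside $\operatorname{im}\partial_z\gamma$, and the process can continue.

Given $\epsilon>0$, choose $K_1,\dots,K_d$ successively large. For unit $v$ and $\Sigma=(\sum_jc_j^2v_j^2)^{1/2}$, the final map satisfies
\[
\begin{aligned}
|V^\top\partial_z\gamma\,v|&\le\Big|\sum_j2\alpha_jc_j^2v_j\Big|+\epsilon\le\tfrac14A\Sigma+\epsilon,\\
\|\partial_z\gamma\,v\|^2&\ge\|Bv\|^2+A^2\Sigma^2-\epsilon .
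\end{aligned}
\]
Take $\epsilon$ so small that $\|Bv\|^2\ge\epsilon+16\epsilon^2$ everywhere. Then $\|\partial_z\gamma\,v\|\ge\max\{A\Sigma,4\epsilon\}$, and \eqref{eq:angle} follows.
\end{proof}

For a smooth map $e$ on a box in $\R^n$ and $2\le2k\le n$, put $\Theta_k=\omega^k/k!$ and
\begin{equation}\label{eq:lambda}
\lambda_e=\Theta_k(\partial_1e,\dots,\partial_{2k-1}e,\cdot),\quad P_k(e)=\lambda_e(\partial_{2k}e).
\end{equation}
Thus $P_k(e)$ is the Pfaffian of $(\omega(\partial_ie,\partial_je))_{i,j\le2k}$. We set $P_0=1$. Expansion of the Pfaffian along its last column gives
\begin{equation}\label{eq:T}
\lambda_e=\omega(T,\cdot),\quad T=P_{k-1}(e)\,\partial_{2k-1}e+\sum_{i\le2k-2}c_i\,\partial_ie
\end{equation}
with smooth coefficients $c_i$. We abbreviate $t=\xi_{2k-1}$ and $s=\xi_{2k}$, and assume that $t$ ranges over $[-1,1]$. The following twist may be carried out in any coordinate chart, so $\omega$ need not have constant coefficients.

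\begin{lemma}\label{lem:twist}
Let $u,v$ be smooth vector fields along $e$ with $\lambda_e(u)=\lambda_e(v)=0$ and
\[
\kappa:=\Theta_k(\partial_1e,\dots,\partial_{2k-2}e,u,v)>0 .
\]
Fix a sufficiently large $C>0$ and put $\rho=\exp(C(t+1))$. Then
\[
e_\delta=e+\delta\rho\,\big(\cos(s/\delta^2)\,u+\sin(s/\delta^2)\,v\big)
\]
satisfies $P_k(e_\delta)>0$ for all sufficiently small $\delta>0$.
\end{lemma}

\begin{proof}
Let $Z(\xi,\phi)=u\cos\phi+v\sin\phi$. With $\phi=s/\delta^2$,
\[
\begin{aligned}
\partial_ie_\delta&=\partial_ie+\delta\rho\,\partial_iZ\qquad(i\le2k-2),\\
\partial_te_\delta&=\partial_te+\delta\rho\,(\partial_tZ+CZ),\\
\partial_se_\delta&=\partial_se+\delta^{-1}\rho\,\partial_\phi Z+O(\delta).
\end{aligned}
\]
The form $\Theta_k$ at $e_\delta$ equals $\Theta_k+\delta\rho\,D_Z\Theta_k+O(\delta^2)$, evaluated at $e$, where $D_Z$ differentiates the coefficients. Expand $P_k(e_\delta)$ multilinearly. The term of order $\delta^{-1}$ is a multiple of $\lambda_e(\partial_\phi Z)=0$. Since $Z\wedge\partial_\phi Z=u\wedge v$, we obtain
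\[
P_k(e_\delta)=P_k(e)+\rho^2(C\kappa+E)+O(\delta).
\]
Here $E(\xi,\phi)$ collects the terms that pair $\partial_\phi Z$ with $D_Z\Theta_k$ or with one $\partial_iZ$, $i<2k$. It is bounded independently of $C$ and $\delta$. Choose $C$ with $C\kappa\ge|E|+|P_k(e)|+1$ everywhere. As $\rho\ge1$, we get $P_k(e_\delta)\ge1-O(\delta)$.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:step}
Let $n=2m-2$ and $1\le k\le m-1$. Every embedding $e:Q_n\to\R^{2m}$ with $P_{k-1}(e)>0$ is a uniform limit of embeddings with $P_k>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a positive normal direction.} Write $\xi=(y,z)$ with $y=(\xi_1,\dots,\xi_{2k-1})$, and use tubular coordinates for $e$. By \eqref{eq:T}, $T\ne0$ and hence $\lambda_e\ne0$. Since $\lambda_e$ vanishes on the $y$-directions, its coefficient vector is $(0,U)$ with $U$ nowhere zero. Apply Lemma~\ref{lem:comp} to $U$. The quantities $P_{k-1}$ and $\lambda$ involve only the values and the $y$-derivatives of a map. Hence the new embedding $e'$ still has $P_{k-1}(e')>0$ and $\lambda_{e'}(0,U)>0$. Moreover, $(0,U)$ is nowhere tangent to $e'$.

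Rename $e'$ as $e$, and take new tubular coordinates $(\xi,\zeta,\chi)$ with $(0,U)$ as the first normal field. Now $e(\xi)=(\xi,0,0)$. Define $\lambda$ and $T$ on an open box $\cO\supset Q_n\times\{0\}$ by \eqref{eq:lambda}--\eqref{eq:T}, with the coordinate fields $\partial_i$ in place of $\partial_ie$. After shrinking $\cO$,
\begin{equation}\label{eq:pos}
dt(T)>0,\qquad\lambda(\partial_\zeta)>0\qquad\text{on }\cO .
\end{equation}
The subspace $F=\operatorname{span}(\partial_1,\dots,\partial_{2k-2})$ is symplectic, and $T\in F^\omega$ because $\lambda$ vanishes on $F$.

\emph{Step 2: the case $k<m-1$.} Define $S$ by $\omega(S,\cdot)=ds$. Then $S\in F^\omega$ and $\omega(S,T)=ds(T)=0$. The vectors $S$ and $T$ are independent, since $ds\neq0$ and $ds(\partial_\zeta)=0<\lambda(\partial_\zeta)$. So $G=\operatorname{span}(S,T)$ is an isotropic plane field in $F^\omega$. Along $e$, the quotient $(F\oplus G)^\omega/G$ is a symplectic bundle of rank $2m-2k-2\ge2$. It is trivial, so there are smooth sections $u,v$ of $(F\oplus G)^\omega$ with $\omega(u,v)=1$.

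These fields are annihilated by $\lambda$ and $ds$, and $\kappa=P_{k-1}(e)>0$. Lemma~\ref{lem:twist} gives $P_k(e_\delta)>0$. The map $e_\delta$ preserves the coordinate $s$. On each slice $s=\text{const}$ it is $O(\delta)$-close to the inclusion in $\cC^1$, uniformly in $s$. The slices are convex, so $e_\delta$ is an embedding for small $\delta$.

\emph{Step 3: the case $k=m-1$; a sawtooth.} The coordinates are now $(y,s,\zeta,\chi)$. On $\cO$ put
\[
u=-\partial_s+\frac{\lambda(\partial_s)}{\lambda(\partial_\zeta)}\partial_\zeta,\qquad
v=\pm\Big(\partial_\chi-\frac{\lambda(\partial_\chi)}{\lambda(\partial_\zeta)}\partial_\zeta\Big).
\]
The space $F\oplus\operatorname{span}(u,v)$ has dimension $2m-2$ and lies in $\ker\lambda\cap\ker dt$. By \eqref{eq:pos} it is a complement of $\R T$ in $\ker\lambda=(\R T)^\omega$, so it is symplectic. Therefore $\Theta_k(\partial_1,\dots,\partial_{2k-2},u,v)$ never vanishes. We choose the sign of $v$ to make it positive.

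Take a small $\ell>0$ and then $0<\Delta\le\ell$. Put $s_j=j\Delta$ for the integers $|j|\le\Delta^{-1}+2$. For $\theta\in[0,1]$, define descending and ascending sides by
\[
\begin{aligned}
D_j(y,\theta)&=(y,\;s_j,\;\ell(1-2\theta),\;0),\\
A_j(y,\theta)&=(1-\theta)D_j(y,1)+\theta D_{j+1}(y,0).
\end{aligned}
\]
They lie in a fixed compact subset of $\cO$ when $\ell$ is small. We have $P_k(A_j)=\Delta\lambda(\partial_s)+2\ell\lambda(\partial_\zeta)$. Fix $\Delta$ so small that this is positive for all $j$.

\emph{Step 4: coiling the descending sides.} Apply Lemma~\ref{lem:twist} to each $D_j$, with $\theta$ in the role of $s$, the fields $u\circ D_j$ and $v\circ D_j$, and common values of $C$ and $\delta$. Let $\delta\to0$ through values with $\cos(\delta^{-2})=-1$. We obtain maps $D_j^\delta$ with $P_k(D_j^\delta)>0$. Join them by
\[
A_j^\delta(y,\theta)=(1-\theta)D_j^\delta(y,1)+\theta D_{j+1}^\delta(y,0).
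\]
The phase $\phi=\theta/\delta^2$ does not depend on $y$, so $A_j^\delta\to A_j$ in $\cC^1$. Hence $P_k(A_j^\delta)>0$ for small $\delta$.

All these maps preserve $y$. We check that for fixed $y$ they form a simple curve. The $(s,\chi)$-coordinates of $D_j^\delta$ are
\[
(s_j-\delta\rho\cos\phi,\;\pm\delta\rho\sin\phi),
\]
where $\rho>0$ depends only on $y$. Two parameters with the same image therefore have the same $(\cos\phi,\sin\phi)$. The $\zeta$-coordinate is
\[
\ell(1-2\theta)+\delta\rho\,\big(d\zeta(u)\cos\phi+d\zeta(v)\sin\phi\big),
\]
with $u,v$ evaluated at $D_j(y,\theta)$. When $(\cos\phi,\sin\phi)$ is held fixed and $\delta$ is small, this is strictly decreasing in $\theta$. So $D_j^\delta$ is injective.

Moreover, $D_j^\delta$ stays in the slab $|s-s_j|\le\delta\rho$, starting on its left face and ending on its right face. These slabs are disjoint for small $\delta$. The segment $A_j^\delta$ crosses the gap between two consecutive slabs with $s$ strictly increasing. This proves that the curve is simple.

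Fix such a $\delta$. Reparametrize $D_j^\delta$ over $[s_j,s_j+\Delta/2]$ and $A_j^\delta$ over $[s_j+\Delta/2,s_{j+1}]$ by increasing affine maps. The result is a continuous injective map $\Gamma(y,s)$, defined for $s$ in a neighborhood of $[-1,1]$, which preserves $y$ and is $O(\ell)$-close to $e$. On each closed piece it is smooth with $P_k>0$. All its $y$-derivatives are continuous across the junctions.

\emph{Step 5: smoothing.} The covector $\lambda_\Gamma$ of \eqref{eq:lambda} is continuous, $\partial_s\Gamma$ is bounded, and $\lambda_\Gamma(\partial_s\Gamma)$ has a positive lower bound. By uniform continuity there are $c,\epsilon_0>0$ such that, in our coordinates,
\begin{equation}\label{eq:mono}
\lambda_\Gamma(y,s)\big(\partial_s\Gamma(y,s')\big)\ge c\quad\text{if }|s-s'|\le2\epsilon_0 .
\end{equation}
Let $\Gamma^\epsilon$ be the convolution of $\Gamma$ in $s$ with a smooth probability density supported in $[-\epsilon,\epsilon]$, where $\epsilon<\epsilon_0$ is small. It is smooth and preserves $y$. As $\epsilon\to0$, we have $\Gamma^\epsilon\to\Gamma$ and $\lambda_{\Gamma^\epsilon}\to\lambda_\Gamma$ uniformly, while $\partial_s\Gamma^\epsilon$ stays bounded. Averaging \eqref{eq:mono} gives
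\[
\lambda_\Gamma(y,s)\big(\partial_s\Gamma^\epsilon(y,s')\big)\ge c\quad\text{if }|s-s'|\le\epsilon_0 .
\]
Taking $s'=s$ shows that $P_k(\Gamma^\epsilon)>0$ for small $\epsilon$. Since $2k=n$, the map $\Gamma^\epsilon$ is then an immersion. Integration in $s'$ shows that $\Gamma^\epsilon(y,s)\ne\Gamma^\epsilon(y,s')$ for $0<|s-s'|\le\epsilon_0$. For $|s-s'|\ge\epsilon_0$ and small $\epsilon$, the same follows from the injectivity of $\Gamma$ and compactness. Hence $\Gamma^\epsilon$ is an embedding. Since $\ell$ was arbitrarily small, the lemma is proved.
\end{proof}

Once the pull-back is nondegenerate, it can be adjusted exactly by Gromov's twisting argument \cite{gromov}, \cite[Ch.~12]{eliashberg}, which we recall.

\begin{lemma}\label{lem:exact}
Let $e:Q_{2m-2}\to\R^{2m}$ be an embedding with $\beta=e^*\omega$ nondegenerate, and let $a,b$ be smooth functions. Then $e$ is a uniform limit of embeddings that pull $\omega$ back to $\beta+da\wedge db$.
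\end{lemma}

\begin{proof}
The image of a slightly larger open cube is a symplectic submanifold with trivial symplectic normal bundle. By the symplectic neighborhood theorem \cite{weinstein,mcduff}, there is an embedding $\Xi$ of a neighborhood of $Q_{2m-2}\times\{0\}$ in $\R^{2m}$ with $\Xi(\xi,0,0)=e(\xi)$ and $\Xi^*\omega=\beta+d\zeta\wedge d\chi$. Add a constant to $a$ to make it positive. For small $\delta$, the map
\[
\xi\mapsto\Xi\big(\xi,\;\delta\sqrt{2a}\cos(b/\delta^2),\;\delta\sqrt{2a}\sin(b/\delta^2)\big)
\]
is an embedding, since it is $\Xi$ composed with a graph. It is $O(\delta)$-close to $e$, and $d\zeta\wedge d\chi$ pulls back to $da\wedge db$.
\end{proof}

\subsection{Proof of Theorem \ref{th:flex}}
If $n<2m-2$, extend $\iota$ to an injective affine map on $\R^{2m-2}$, and extend $e$ to an embedding of $Q_{2m-2}$ using short normal fields. We may thus assume $n=2m-2$. By Lemma~\ref{lem:real}, it suffices to approximate $e$ by embeddings with pull-back $\iota^*\omega$. Applying Lemma~\ref{lem:step} for $k=1,\dots,m-1$, we may assume that $\beta=e^*\omega$ has positive Pfaffian on $Q_n$.

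The kernel of $\iota^*\omega$ has dimension at most two. Hence, in suitable linear coordinates $a_i,b_i$ on $\R^n$,
\[
\iota^*\omega=\sum_{i<m-1}da_i\wedge db_i+c\,da_{m-1}\wedge db_{m-1}
\]
for a constant $c$. Let $\beta_*$ be obtained by replacing $c$ with $1$ or $-1$, whichever makes the Pfaffian positive in the coordinates $\xi$.

Write $\beta=\sum_{i<j}\beta_{ij}(\xi)\,d\xi_i\wedge d\xi_j$. The forms with coefficients $\beta_{ij}(\tau\xi)$, $\tau\in[0,1]$, are closed, have positive Pfaffian, and join $\beta$ to a constant form. The constant forms with positive Pfaffian form a path-connected set, being one orbit of the matrices with positive determinant. We obtain a path $\beta_\tau$ of closed nondegenerate forms from $\beta$ to $\beta_*$, continuous in $\cC^1$. The radial primitives given by the Poincar\'e lemma are also continuous in $\cC^1$.

Along a fine partition of this path, each increment therefore equals $\sum_{i=1}^ndg_i\wedge d\xi_i$, with all $g_i$ as small in $\cC^1$ as we wish. By compactness, the form remains nondegenerate when these terms are added one at a time. Finitely many applications of Lemma~\ref{lem:exact} give an embedding, arbitrarily close to $e$, with pull-back $\beta_*$. Finally, $\iota^*\omega-\beta_*$ is a constant multiple of $da_{m-1}\wedge db_{m-1}$. Lemma~\ref{lem:exact} does not require the new form to be nondegenerate, so one more application gives the pull-back $\iota^*\omega$. \hfill$\blacksquare$

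\subsection{Proof of Proposition \ref{prop:lower}}
As in \cite{chu}, we use a map that identifies antipodal points. For two outputs, no immersion of projective space is needed. By rescaling we may work on $2Q_n$. Let $k=\min\{r,2\}$, $\Lambda=\operatorname{diag}(1,\dots,n)$ and $l(x)=\sum_ix_i$. Let $f$ consist of the first $k$ of the functions
\[
f_1(x)=\|x\|^2,\qquad f_2(x)=x^\top\Lambda x+(\|x\|^2-1)\,l(x).
\]
For $\|x\|=1$, the map $F(X,X')=f(X)-f(X')$ vanishes at $(x,-x)$. Its Jacobian $M_x$ at that point consists of the first $k$ of the rows
\[
2(x,\;x),\qquad 2\big(\Lambda x+l(x)x,\;\Lambda x-l(x)x\big).
\]
These are independent. Otherwise $l(x)=0$ and $x$ is an eigenvector of $\Lambda$, which is impossible.

Let $B^k$ be the closed unit ball. For $(x,c)\in S^{n-1}\times B^k$ put
\[
(X,X')=(x,-x)+\epsilon\,M_x^\top(M_xM_x^\top)^{-1}c .
\]
The matrix $M_{-x}$ is $-M_x$ with its two blocks exchanged. Hence replacing $(x,c)$ by $(-x,-c)$ exchanges $X$ and $X'$. Also $F(X,X')=\epsilon c+O(\epsilon^2)$. Fix $\epsilon>0$ so small that $X$ and $X'$ are always distinct points of $2Q_n$, and that $c^\top F(X,X')\ge\epsilon/2$ when $\|c\|=1$.

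Let $e:2Q_n\to\R^k\times\R^{n-1}$ be continuous, with first block within $\epsilon/5$ of $f$. The map $G(x,c)=e(X)-e(X')$ is odd, and $(c,0)^\top G(x,c)>0$ when $\|c\|=1$. Extend it to $B^n\times S^{k-1}$ by
\[
G(\tau x,c)=\tau G(x,c)+(1-\tau)(c,0),\qquad\tau\in[0,1].
\]
The extension has no zeros there. We now have a continuous odd map from $\partial(B^n\times B^k)\cong S^{n+k-1}$ to $\R^{n+k-1}$. By the Borsuk--Ulam theorem it has a zero, which must lie in $S^{n-1}\times B^k$. So $e$ is not injective.

After padding with zeros, this shows that no embedding into $\R^d$ with $r\le d\le n+k-1$ has its first $r$ components within $\epsilon/5$ of $(f,0)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:width}}
\emph{Part (i).} Rescaling the input and using the Tietze theorem, we may assume $\Omega=Q_n$. Let $f\in\cC(Q_n;\R^r)$. By Proposition~\ref{prop:lower}, $n\le2m-1$.

Suppose $n\le2m-2$. Write $\pi=\pi_{2m,r}\circ A$ with $A$ an affine bijection. By Definition~\ref{def:w}, there is an embedding $e:Q_n\to\R^{2m}$ with $\pi_{2m,r}\circ e$ as close to $f$ as desired. Apply Theorem~\ref{th:flex} to $A^{-1}\circ e$.

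Suppose $n=2m-1$. Then $r=1$ by Proposition~\ref{prop:lower}. Choose linear symplectic coordinates on $\R^{2m}$ in which $\pi=q_1+\pi(0)$, and let $z$ denote the coordinates other than $p_1,q_1$. The form $\iota^*\omega$ has rank $2m-2$. So there are linear coordinates $(t,z)$ on $\R^n$ in which the maps
\[
\iota_\delta(t,z)=(p_1,q_1,z)=(\delta t,0,z),\qquad\delta>0,
\]
satisfy $\iota_\delta^*\omega=\iota^*\omega$. Choose a smooth compactly supported $G(t,z)$ such that $\partial_tG+\pi(0)$ is close to $f$ on $Q_n$. For the Hamiltonian $\delta G(p_1/\delta,z)$ we have
\[
\dot p_1=0,\quad\dot q_1=\partial_tG(p_1/\delta,z),\quad\|\dot z\|\le\delta\sup\|\nabla G\| .
\]
Let $\Psi_\delta$ be its time-one map. Then $e=\Psi_\delta\circ\iota_\delta$ is an embedding with $e^*\omega=\iota^*\omega$, and $\pi\circ e=\partial_tG+\pi(0)+O(\delta)$. Lemma~\ref{lem:real} completes this case.

\emph{Part (ii).} If $2m<n$, then $\iota(v)=\iota(0)$ for some unit vector $v$. The error for $f(\xi)=(\|\xi\|^2,0,\dots,0)$ is then at least $1/2$. If $2m<r$, the outputs lie in an affine hyperplane. The error is then at least $r^{-1/2}$ for any $f$ whose image contains all the standard basis vectors and their negatives.

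Let $\max\{n,r\}\le2m<w(n,r)$, and consider one map $\pi\circ\Phi_N\circ\iota$. Mollify $\sigma$. This changes it uniformly little and does not increase $L_\sigma$. A layer of the first well-posed kind becomes a composition of two smooth shears. A layer of the second kind reads
\[
x_j=\hat x-(Y_p(\hat x),0),\qquad x_{j+1}=\hat x+(0,Y_q(\hat x)),
\]
where $\hat x=(p_{j+1},q_j)$ and $(Y_p,Y_q)$ is a smooth contraction. Both right-hand sides are diffeomorphisms in $\hat x$. In either case the mollified layer is a diffeomorphism, and it converges to the original layer locally uniformly. Next, perturb $\iota$ and $\pi$ to have full rank, and write $\pi=\pi_{2m,r}\circ A$ as above.

It follows that $\pi\circ\Phi_N\circ\iota$ is a uniform limit on $Q_n$ of maps $\pi_{2m,r}\circ e$ with $e$ an embedding. By Definition~\ref{def:w}, these maps are not dense. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:source}}
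Approximate $f$ on $\Omega$ by a polynomial map $g$. If $n\ge2$, then $n\le2n-2$. Theorem~\ref{th:flex}, after rescaling a cube that contains $\Omega$, applies to $\iota(\xi)=(\xi,0)$ and $e(\xi)=(\xi,g(\xi))$. If $n=1$, the shear $(p,q)\mapsto(p,q+g(p))$ belongs to $\cS$ by Step~1 of the proof of Lemma~\ref{lem:dense}. \hfill$\blacksquare$

\end{document}
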